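# The Minimax Sample Complexity Gain from Geometric Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural targets are seldom exactly invariant to a group. They change slowly under a few small transformations, which need not commute or generate a compact group. We determine how many samples this weaker prior, known as geometric stability, saves in Sobolev regression on a compact manifold. For any finite family of analytic flows and any concave modulus of stability, we give the minimax risk up to constants whenever the error is below the tolerance of the prior. If the flows generate a compact group, we give it for every sample size. The answer is an explicit integral involving the iterated Lie brackets of the flows. Non-commuting flows constrain directions in which none of them moves, and so produce a learning curve with several power-law phases. Rare configurations can also cancel most of the gain. For clouds of $p$ points in dimension $k$, in the kernel regime, stability to smooth deformations removes only $\Theta(p^{k/(k+1)})$ of the $kp$ dimensions. The proof extends dimension counting on quotient spaces to a setting that has no quotient.

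## 1 Introduction

In vision, speech, robotics, and shape analysis, a label usually changes little when the input is slightly shifted, tilted, or warped. This property is called *geometric stability*, and it is one of the basic priors of geometric deep learning [1, 2]. Tangent propagation [3], scattering networks [1], and consistency training are all designed to exploit it.

The statistical value of *exact* invariance is well understood. Tahmasebi and Jegelka [4] showed that invariance to a compact group $G$ replaces the dimension of the data manifold $\mathcal M$ by that of $\mathcal M/G$. Their main idea is that a volume, that of the quotient, counts the invariant functions of low frequency.

Stability differs in two ways. The transformations do not form a group, and errors accumulate when they are composed. Passing to the generated group loses the problem, since two generic flows already leave only the constants invariant. Bietti, Venturi, and Bruna [5] took up the sample complexity of stability and obtained an upper bound in a discrete model, with a constant-factor gain. To our knowledge, the basic question has remained open: *what is the minimax risk of learning a function that is stable to a given family of transformations?*

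We consider a target of Sobolev smoothness $s$ on a $D$-dimensional manifold. The transformations are the flows of vector fields $X_1,\dots,X_m$, and running a flow for time $t$ changes the target by at most $\omega(|t|)$ in $L^2$.

**Main results.** An accuracy $\delta$ determines two lengths. Smoothness gives $h=\delta^{1/s}$ in every direction, and stability gives $r=\omega^{-1}(\delta)$ along the flows. We prove that the minimax risk has order $\delta^2$, where $\delta$ solves

$$
\delta^2=\int_{\mathcal M}\frac{d\mu(x)}{1+n\,v(x)},\qquad v(x)=\det\Big(h^2I+\sum_{w} r^{2|w|}X_w(x)X_w(x)^{\top}\Big)^{1/2},
$$

provided that $\delta\le\omega(1)$. Here $X_w$ runs over iterated Lie brackets, and $|w|$ is the length of the bracket. The constants do not depend on $n$ or $\omega$. The fields may vanish or change rank, and they need not preserve distances or volume.

The formula shows two effects. First, a bracket of length $j$ acts as an additional transformation with reach $r^j$. Two transformations can therefore save more than two dimensions. Second, the integral can be dominated by a small set on which the fields are nearly dependent. Generic points, which determine the rate in [4], can then be very misleading.

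This paper makes three contributions.

- We prove matching upper and lower bounds for regression under geometric stability. For compact groups, they give the whole transition from the invariant rate to the classical one.
- We prove a dimension counting theorem for stable functions that is uniform in both lengths $r$ and $h$.
- We show that, in the kernel regime, stability to smooth deformations removes a vanishing fraction of the dimensions of a point cloud, and we find the order of that fraction.

## 2 Related Work

Gains from exact invariance are quantified in [4, 5, 6, 7]. The work closest to our problem is the last part of [5]. It models deformations by a finite set of permutations acting on a sphere, and it bounds the risk from above under a source condition for the associated smoothing operator. That model and ours are not nested.

Upper bounds under approximate or partial symmetry appear in [8, 9]. Recent work studies how few group elements suffice to approximate a group average [10, 11]. There the approximation is made by the learner, whereas here it is a property of the target.

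Our estimator fits a linear model on eigenfunctions of a regularized consistency loss. Such features are the population solutions of spectral self-supervised methods [12, 13]. We show that they are minimax optimal for the stability prior and bound how many are needed. When the fields are coordinate translations, the problem is one of anisotropic smoothness, as in [14].

Our geometric tools come from subelliptic analysis. Hörmander [15] showed that regularity along vector fields passes to their brackets. Métivier [16] and Fefferman and Phong [17] counted the eigenvalues of a fixed subelliptic operator, and our count has the Fefferman–Phong form. Lemma B.1 is a version of the scaling theorem of Nagel, Stein, and Wainger [18], as extended in [19, 20]. Lemma B.2 is a finite-difference analogue of Jerison's Poincaré inequality [21]. Estimates uniform in a second scale are known under Hörmander's condition [22]. We prove both lemmas in the form we need, but the ideas behind them belong to these works.

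## 3 Preliminaries and Problem Statement

Let $\mathcal M$ be a compact connected Riemannian manifold without boundary, of dimension $D\ge1$. Let $\mu$ be its normalized volume and $\|\cdot\|$ the norm of $L^2(\mu)$. For $s>0$, the Sobolev norm is $\|f\|_s=\|(1-\Delta)^{s/2}f\|$.

Fix smooth vector fields $X_1,\dots,X_m$, with flows $e^{tX_a}$. A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,1]\to[0,\infty)$. We call $\omega(1)$ the *tolerance*. The class of stable functions is

$$
\mathcal F=\Big\{f:\ \|f\|_s\le1,\ \ \|f\|_\infty\le1,\ \ \|f\circ e^{tX_a}-f\|\le\omega(|t|)\ \text{ for } |t|\le1,\ a\le m\Big\}.
$$

The main case is Lipschitz stability, $\omega(t)=\varepsilon t$. Up to constants, it says that $\|X_af\|\le\varepsilon$, which is the prior of tangent propagation. A defect $\eta$ under augmentations of size $t_0$ corresponds, again up to constants, to $\omega(t)=\eta(1+t/t_0)$.

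We observe $n$ independent pairs $(x_i,y_i)$, where $x_i\sim\mu$ and $y_i=f^\star(x_i)+\xi_i$, with independent standard Gaussian noise. The minimax risk is

$$
\mathcal R_n=\inf_{\hat f}\ \sup_{f^\star\in\mathcal F}\ \mathbb E\|\hat f-f^\star\|^2 .
$$

For a word $w=(w_1,\dots,w_j)$ of length $|w|=j\ge1$, put $X_w=[X_{w_1},[X_{w_2},\dots,X_{w_j}]]$. We assume that the fields have *finite type* $\kappa$: every bracket of length $\kappa+1$ is a combination, with smooth coefficients, of brackets of length at most $\kappa$. By the Leibniz rule, the same then holds for all longer brackets.

This assumption holds for some $\kappa$ if the brackets span every tangent space, or if the fields generate a finite-dimensional Lie algebra. It also holds for all real analytic fields, because modules of analytic germs are Noetherian and $\mathcal M$ is compact.

Constants in $\lesssim$ and $\asymp$ depend only on $\mathcal M$, the fields, $\kappa$, and $s$.

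## 4 Main Results

For $r\in[0,1]$ and $h\in(0,1]$, define an operator on each tangent space and a *cell volume*:

$$
\Sigma_{r,h}(x)=h^2I+\sum_{|w|\le\kappa}r^{2|w|}X_w(x)X_w(x)^\top,\qquad v_{r,h}(x)=\sqrt{\det\Sigma_{r,h}(x)} .
$$

For $\delta\in(0,1]$, let $h(\delta)=\delta^{1/s}$. Let $r(\delta)$ be the largest $t\in[0,1]$ with $\omega(t)\le\delta$, or $0$ if there is none. Set

$$
\Lambda_n(\delta)=\int_{\mathcal M}\frac{d\mu(x)}{1+n\,v_{r(\delta),h(\delta)}(x)},\qquad \delta_n=\inf\{\delta\in(0,1]:\Lambda_n(\delta)\le\delta^2\}.
$$

**Theorem 4.1 (Convergence rate under stability).** *For every $\delta\in(0,1]$, a projection estimator satisfies*

$$
\sup_{f^\star\in\mathcal F}\mathbb E\|\hat f-f^\star\|^2\lesssim\delta^2+\Lambda_n(\delta).
$$

*In particular, $\mathcal R_n\lesssim\delta_n^2$.*

The quantity $nv(x)$ is the number of samples that are informative about the target at $x$. Without stability it is $nh^D$. The next theorem shows that no estimator extracts more.

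**Theorem 4.2 (Minimax optimality).** *For every $\delta\in(0,1]$ with $\delta\le\omega(1)$,*

$$
\mathcal R_n\gtrsim\min\{\delta^2,\Lambda_n(\delta)\}.
$$

*In particular, $\mathcal R_n\gtrsim\min\{\delta_n,\omega(1)\}^2$, and*

$$
\mathcal R_n\asymp\delta_n^2\qquad\text{whenever }\ \delta_n\le\omega(1).
$$

The rate has a closed form when the brackets have constant ranks. Let $D_j$ be the dimension of $\operatorname{span}\{X_w(x):|w|\le j\}$, with $D_0=0$. Let $Q_j=\sum_{i=1}^j i\,(D_i-D_{i-1})$.

**Corollary 4.3 (Constant ranks).** *Suppose that $D_1,\dots,D_\kappa$ do not depend on $x$, and put $d=D-D_\kappa$. Let $\omega(t)=\varepsilon t$ with $0<\varepsilon\le1$. For $n\ge\varepsilon^{-2-d/s}$,*

$$
\mathcal R_n\asymp\min_{0\le j\le\kappa}\Big(\frac{\varepsilon^{Q_j}}{n}\Big)^{\frac{2s}{2s+sQ_j+D-D_j}} .
$$

At $n=\varepsilon^{-2-d/s}$ the risk has order $n^{-2s/(2s+d)}$, as if all brackets were exact invariances. For $s>1$, the brackets then stop helping as $n$ grows, the longest ones first. Each loss of directions changes the slope of the learning curve. From $n=\varepsilon^{-(2s+D)/(s-1)}$ on, the classical term $j=0$ is the smallest.

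When the flows generate a compact group, we also obtain the early part of the curve.

**Corollary 4.4 (Compact groups).** *Let a compact connected Lie group $G$ act isometrically on $\mathcal M$, and let $d=\dim(\mathcal M/G)$. Suppose that the $X_a$ are induced by elements that generate the Lie algebra of $G$. Then, for every $n$ and every modulus,*

$$
\mathcal R_n\asymp n^{-2s/(2s+d)}+\min\{\delta_n,\omega(1)\}^2 .
$$

Taking $\omega=0$ recovers the exponent of [4].

**Remark 4.5 (Scope).** For general fields and $\delta_n>\omega(1)$, our two bounds need not match. No formula in terms of $v$ can hold in that range. Indeed, for a constant unit field on the two-dimensional torus, $v$ does not depend on the slope. Yet at $\omega=0$ the risk has order $n^{-2s/(2s+1)}$ for rational slopes and $1/n$ for irrational ones.

Finite type is used only in (2) below. For arbitrary smooth fields and any $\kappa$, the first inequalities of Theorems 4.1 and 4.2 hold at every $\delta$ with $r(\delta)^{\kappa+1}\le h(\delta)$.

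### 4.1 Proof Idea and Dimension Counting Bounds

Stable functions do not form a subspace, so we cannot count invariant eigenfunctions as in [4]. We count the eigenfunctions of a regularized consistency loss instead:

$$
\mathcal E_{r,h}(f)=h^{2s}\|f\|_s^2+\sum_{a=1}^m\int_{-1}^1\|f\circ e^{trX_a}-f\|^2\,dt .
$$

This quadratic form has discrete spectrum, since its domain $H^s$ embeds compactly in $L^2$. Let $N(\theta;r,h)$ be the number of its eigenvalues that are at most $\theta$.

**Theorem 4.6 (Dimension counting for stable functions).** *There are constants $0<\theta_0<\theta_1$ such that, for all $r\in[0,1]$ and $h\in(0,1]$,*

$$
N(\theta_0;r,h)\ \lesssim\ V(r,h):=\int_{\mathcal M}\frac{d\mu}{v_{r,h}}\ \lesssim\ N(\theta_1;r,h).
$$

Up to normalization, $V$ is the volume of $\mathcal M$ in the metric $\Sigma_{r,h}^{-1}$. This metric shortens the stable directions without collapsing them, and its volume takes the place of the volume of the quotient.

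At the scales $r(\delta)$ and $h(\delta)$, every $f\in\mathcal F$ has $\mathcal E_{r,h}(f)\lesssim\delta^2$. Projecting on the low eigenfunctions therefore costs $\delta^2$ in squared bias and $V/n$ in variance. Discarding the region where $nv<1$ improves $V/n$ to $\Lambda_n$.

### 4.2 Proof Idea of the Dimension Counting Theorem

Following two flows for time $r$ and then undoing them in the same order moves a point by about $r^2[X_1,X_2]$. The target changes by only $O(\delta)$ along this path. The points reachable in a bounded number of such steps form a thin curved cell of volume about $v$.

We construct charts that turn all cells into Euclidean balls, with bounds independent of $r$, $h$, and the location. In these charts, a Poincaré inequality shows that each cell supports boundedly many functions of low energy. Conversely, each cell supports a bump that is both smooth and stable. The same bumps give the minimax lower bound.

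### 4.3 Application to Deformations of Point Clouds

Let $\mathcal M=(\mathbb T^k)^p$ be the space of $p$ labeled points on the flat $k$-torus, so that $D=kp$. A vector field $\tau$ on $\mathbb T^k$ deforms a cloud through $X(x)=(\tau(x_1),\dots,\tau(x_p))$. We take all Fourier modes

$$
\tau(y)=\cos\langle\nu,y\rangle\,e_b\quad\text{and}\quad\tau(y)=\sin\langle\nu,y\rangle\,e_b,\qquad \nu\in\mathbb Z^k,\ |\nu|_\infty\le B,\ b\le k,
$$

for any fixed $B\ge p$. These fields span the tangent space at every cloud of distinct points. For $k\ge2$, the only exactly invariant functions are thus the constants, and one might expect stability to remove all $D$ dimensions.

**Theorem 4.7 (Smooth deformations).** *Let $s\ge D/2$ and $\omega(t)=\varepsilon t$. Fix a sufficiently small constant $a>0$, and let $n(\varepsilon)$ be the least $n$ with $\mathcal R_n\le a\varepsilon^2$. For all $\varepsilon\in(0,1]$,*

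$$
\varepsilon^{-2-(D-C_kp^{k/(k+1)})/s}\ \lesssim\ n(\varepsilon)\ \lesssim\ \varepsilon^{-2-(D-c_kp^{k/(k+1)})/s},
$$

*where $C_k=k(2^k+1)$ and $c_k=k3^{-k}/2$. The hidden constants may also depend on $a$.*

Without stability, the same accuracy takes order $\varepsilon^{-2-D/s}$ samples. The fraction of dimensions removed is therefore of order $p^{-1/(k+1)}$, however many modes are used. The obstruction comes from tightly clustered clouds, on which every smooth deformation is close to a polynomial of low degree.

## 5 Examples and Applications

Throughout this section, $\omega(t)=\varepsilon t$ with $0<\varepsilon\le1$.

### 5.1 Translations

On $\mathbb T^3$, take $X_1=\partial_1$ and $X_2=\partial_2$. The bracket vanishes, and Corollary 4.3 gives, for $n\ge\varepsilon^{-2-1/s}$,

$$
\mathcal R_n\asymp\min\big\{n^{-2s/(2s+3)},\ (\varepsilon^2/n)^{2s/(4s+1)}\big\}.
$$

### 5.2 Planar Poses

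View the same torus as the positions and headings $(x,y,\phi)$ of a vehicle. Let $X_1=\cos\phi\,\partial_x+\sin\phi\,\partial_y$ move it forward, and let $X_2=\partial_\phi$ turn it. These fields are again orthonormal, but their bracket is the sideways motion. The minimum acquires a third term, $(\varepsilon^4/n)^{1/3}$.

For example, take $s=2$ and $\varepsilon=n^{-2/5}$. The risk has order $n^{-4/7}$ without stability, $n^{-4/5}$ for the two translations, and $n^{-13/15}$ here. The last rate is faster than that of exact invariance to two translations.

### 5.3 Orientations in Space

Let $\mathcal M=SO(3)\times\mathcal M'$ with $\dim\mathcal M'=d$, and assume stability to pitch and yaw only. Their bracket is roll. The risk has order $n^{-2s/(2s+d)}$ up to $n=\varepsilon^{-2-d/s}$. Afterwards,

$$
\mathcal R_n\asymp\min\Big\{(\varepsilon^4/n)^{\frac{2s}{6s+d}},\ (\varepsilon^2/n)^{\frac{2s}{4s+d+1}},\ n^{-\frac{2s}{2s+d+3}}\Big\}.
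$$

### 5.4 Directions

On $\mathbb S^2$, take the rotations about the first two axes. They become parallel on the equator $z=0$, so the rank is not constant. The operator $X_1X_1^\top+X_2X_2^\top$ has eigenvalues $1$ and $z^2$, and $v\asymp(h+r)(h+r|z|+r^2)$. For $h\le r$,

$$
V(r,h)\asymp r^{-2}\log\Big(1+\frac{r}{h+r^2}\Big).
$$

Here the degeneracy costs a logarithm, whereas in Theorem 4.7 it costs a power.

## 6 Conclusion

We characterized the gain from geometric stability through the volume of a metric built from the transformations and their brackets. Brackets can increase the gain, and degenerate configurations can remove most of it. Two questions remain. For flows that do not generate a compact group, errors above the tolerance depend on long-time dynamics, which we have not analyzed. Our constants also depend on the manifold, so the results do not cover a dimension that grows with $n$.

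## Appendix A. Preliminaries

### A.1 Flows and Sobolev Norms

Embed $\mathcal M$ isometrically in a Euclidean space, and let $E_j$ be the tangential projections of the coordinate vectors. Then $\sum_jE_jE_j^\top=I$, so every smooth field $Z$ equals $\sum_j\langle Z,E_j\rangle E_j$.

For an integer $k$, the norm $\|f\|_k$ is equivalent to the sum of $\|E_{j_1}\cdots E_{j_l}f\|$ over $0\le l\le k$. For $s\le k$, Hölder's inequality in the Laplace basis gives $\|f\|_s\le\|f\|^{1-s/k}\|f\|_k^{s/k}$.

For a fixed smooth field $Z$ and $|t|\le1$, the Jacobian of $e^{tZ}$ is bounded above and below. Hence

$$
\|f\circ e^{tZ}-f\|\lesssim\min\{\|f\|,\ |t|\,\|Zf\|\},\qquad \|f\circ e^{tZ}-f\|\lesssim|t|^\sigma\|f\|_\sigma\quad(0<\sigma\le1).\tag{1}
$$

The second bound follows from the first by interpolation between $L^2$ and $H^1$.

### A.2 Chow's Theorem

We use the following form [23, Chapter 3]. Suppose that a family of smooth fields and their brackets span $\mathbb R^D$ at $0$. Then there are members $W_1,\dots,W_D$ of the family, and times in any prescribed neighborhood of $0$, at which

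$$
(t_1,\dots,t_D)\mapsto e^{t_DW_D}\circ\dots\circ e^{t_1W_1}(0)
$$

has an invertible derivative.

### A.3 Assouad's Lemma

Let $g_1,\dots,g_K$ have disjoint supports and satisfy $n\|g_i\|^2\le1$. Put $f_b=\sum_ib_ig_i$ for $b\in\{0,1\}^K$. Changing one bit changes the law of the sample by at most $1/2$ in Kullback–Leibler divergence, and so by at most $1/2$ in total variation. Assouad's lemma [24, Chapter 2] gives

$$
\inf_{\hat f}\max_b\ \mathbb E_b\|\hat f-f_b\|^2\ge\frac1{16}\sum_i\|g_i\|^2 .
$$

## Appendix B. Proof of Theorem 4.6

Fix $r$ and $h$, and write $v=v_{r,h}$ and $\mathcal E=\mathcal E_{r,h}$. Call the fields $rX_a$ and $hE_j$ the *generators*. Let $(Y_l)$ list the fields $r^{|w|}X_w$ with $|w|\le\kappa$, together with the fields $hE_j$. Each $Y_l$ is a generator or an iterated bracket of generators, and $\sum_lY_lY_l^\top=\Sigma_{r,h}$.

We call a family of smooth objects *bounded* if each of its $C^k$ norms is bounded independently of $r$, $h$, and any base point. The $Y_l$ are bounded. Moreover,

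$$
[Y_i,Y_j]=\sum_lc_{ij}^lY_l\qquad\text{with bounded functions }c_{ij}^l.\tag{2}
$$

To see this, first suppose that one factor is some $hE_j$. The bracket is then a fixed smooth field times a scalar in $[0,h]$, and we expand it in the fields $hE_j$. Otherwise the bracket is $r^L[X_w,X_{w'}]$, where $L=|w|+|w'|$. By the Jacobi identity and finite type, $[X_w,X_{w'}]$ is a fixed smooth combination of fields $X_u$ with $|u|\le\min\{L,\kappa\}$. Since $r^{L-|u|}\le1$, this proves (2).

If finite type fails but $r^{\kappa+1}\le h$, we expand the terms with $L>\kappa$ in the fields $hE_j$ instead. This justifies the last claim of Remark 4.5.

### B.1 Charts

Let $B(\beta)$ denote the open ball of radius $\beta$ about $0$ in $\mathbb R^D$.

**Lemma B.1.** *There is a constant $\eta>0$ such that every $z\in\mathcal M$ has a chart $\Phi_z:B(\eta)\to\mathcal M$, with $\Phi_z(0)=z$, satisfying the following.*

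1. *The pullbacks $Z_l=\Phi_z^*Y_l$ are bounded, and $\sum_lZ_lZ_l^\top\asymp I$.*
2. *The Jacobian of $\Phi_z$ and the function $v\circ\Phi_z$ are both $\asymp v(z)$.*

*Proof.* **Step 1: flows preserve the family.** Let $\varphi_t=e^{tY_i}$. By (2),

$$
\frac{d}{dt}\varphi_t^*Y_j=\sum_l(c_{ij}^l\circ\varphi_t)\,\varphi_t^*Y_l .
$$

At each point this is a linear differential equation. Its solution is $\varphi_t^*Y_j=\sum_la_j^l(t,\cdot)Y_l$, where the matrix $a$ is bounded on $[-1,1]\times\mathcal M$ and equals $I$ at $t=0$. The same statement follows for pullbacks and pushforwards by compositions of at most $D$ such flows.

**Step 2: the map.** Relabel the fields so that $|\det(Y_1(z),\dots,Y_D(z))|$ is maximal among all choices of $D$ fields. By the Cauchy–Binet formula, this determinant is $\asymp v(z)>0$. By Cramer's rule, every $Y_l(z)$ is a combination of $Y_1(z),\dots,Y_D(z)$ with coefficients in $[-1,1]$. Define

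$$
\Psi_u=e^{u_DY_D}\circ\dots\circ e^{u_1Y_1},\qquad\Phi(u)=\Psi_u(z),\qquad e_i(u)=d\Psi_u(Y_i(z))\quad(i\le D).
$$

We have $Y_l(\Phi(u))=d\Psi_u\big((\Psi_u^*Y_l)(z)\big)$. By Step 1, this vector has bounded coefficients in the frame $e_1(u),\dots,e_D(u)$.

The vector $\partial_i\Phi(u)$ is the pushforward of $Y_i$ by the last $D-i$ flows, evaluated at $\Phi(u)$. Step 1 therefore gives $\partial_i\Phi=\sum_jA_i^j(u)e_j(u)$, with $A$ bounded and $A(0)=I$.

On a ball of constant radius, $\|A-I\|\le1/2$. There $\Phi$ is a local diffeomorphism and the $Z_l$ are bounded. Since $Z_i(0)=\partial_i$ for $i\le D$, shrinking the ball by a constant factor makes $(Z_1,\dots,Z_D)$ uniformly invertible. This proves the first claim.

The Jacobian of $\Phi$ is

$$
|\det A|\;|\det d\Psi_u|\;|\det(Y_1(z),\dots,Y_D(z))|\asymp v(z).
$$

Finally, $v\circ\Phi$ equals this Jacobian times $\det(\sum_lZ_lZ_l^\top)^{1/2}$. This proves the second claim.

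**Step 3: injectivity.** We use the principle behind Yorke's bound on periods [25]. Let $|u|,|u'|<\eta$, where $\eta$ is a small constant. By the inverse function theorem and the first claim, there is $\alpha\in\mathbb R^D$ with $|\alpha|\lesssim\eta$ such that the time-one flow of $\sum_{i\le D}\alpha_iZ_i$ takes $u$ to $u'$.

The image $\gamma$ of this trajectory under $\Phi$ is an integral curve of $Y=\sum_{i\le D}\alpha_iY_i$. For small $\eta$, the field $Y$ is $\frac12$-Lipschitz as a map from $\mathcal M$ to the ambient space. If $\Phi(u)=\Phi(u')$, then $\int_0^1\gamma'=0$, so

$$
|\gamma'(t)|\le\int_0^1|\gamma'(t)-\gamma'(t')|\,dt'\le\tfrac12\max|\gamma'| .
$$

Thus $\gamma'=0$. The vectors $Y_1,\dots,Y_D$ are independent at $\Phi(u)$, so $\alpha=0$ and $u=u'$. ∎

### B.2 A Poincaré Inequality

For $U\subseteq\mathcal M$, put

$$
\mathcal D_U(f)=\sum_{W}\int_{-1}^1\int_U|f\circ e^{tW}-f|^2\,d\mu\,dt ,
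$$

where $W$ runs over the generators.

**Lemma B.2.** *For every $\beta\in(0,\eta)$ there are $\beta'\in(0,\beta)$ and $C$, independent of $r$, $h$, and $z$, such that*

$$
\iint_{\Phi_z(B(\beta'))^2}|f(x)-f(x')|^2\,d\mu(x)\,d\mu(x')\le C\,v(z)\,\mathcal D_{\Phi_z(B(\beta))}(f).
$$

*Proof.* By Lemma B.1 and the Arzelà–Ascoli theorem, the tuples of pulled-back generators have a compact closure $\mathcal K$ in $C^\infty(\overline{B(\beta)})$. The bound $\sum_lZ_lZ_l^\top\gtrsim I$ passes to limits. Hence every tuple in $\mathcal K$ satisfies the hypothesis of Section A.2.

Fix such a tuple, and take the $D$ flows and the small times given there. Append the same flows in reverse order. This defines a composition $F_t$ of $2D$ flows and a time vector $t^\circ$ with $F_{t^\circ}(0)=0$. The derivative of $F_t(0)$ in the first $D$ times is invertible at $t^\circ$.

The inverse function theorem with parameters gives a box $T\subset(-1,1)^{2D}$ about $t^\circ$ and a radius $\beta'$ with two properties.

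- For $u\in B(\beta')$ and any values of the last $D$ times in the box, the map $(t_1,\dots,t_D)\mapsto F_t(u)$ covers $B(\beta')$ and has bounded Jacobian.
- All trajectories involved stay in $B(\beta)$.

These choices can be made valid for all tuples in a neighborhood of the fixed one. For such a tuple and any function $g$, the area formula gives

$$
\iint_{B(\beta')^2}|g(u)-g(u')|^2\,du\,du'\le C\int_T\int_{B(\beta')}|g(F_tu)-g(u)|^2\,du\,dt .
$$

Write $g(F_tu)-g(u)$ as a sum of $2D$ increments $g(e^{t_iW_i}u_{i-1})-g(u_{i-1})$, where $u_{i-1}$ is the image of $u$ under the first $i-1$ flows. For fixed $t$, the map $u\mapsto u_{i-1}$ is injective, has Jacobian $\asymp1$, and takes values in $B(\beta)$. Apply the Cauchy–Schwarz inequality and change variables in each term.

Now take $g=f\circ\Phi_z$. Since the Jacobian of $\Phi_z$ is $\asymp v(z)$, we obtain the stated inequality. Finitely many neighborhoods cover $\mathcal K$, and we keep the smallest $\beta'$ and the largest $C$. ∎

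### B.3 Cells

Write $f_U$ for the mean of $f$ on $U$.

**Proposition B.3.** *There are open sets $U_1,\dots,U_K$, positive numbers $v_i$, and smooth functions $\psi_i:\mathcal M\to[0,1]$ with the following properties.*

*(a) The $U_i$ cover $\mathcal M$ with bounded overlap. Also, $\mu(U_i)\asymp v_i$, and $v\asymp v_i$ on $U_i$.*

*(b) For every $f\in H^s$,*
$$\sum_i\int_{U_i}|f-f_{U_i}|^2\,d\mu\le\tfrac12\|f\|^2+C\,\mathcal E(f).$$

*(c) The $\psi_i$ have disjoint supports, and $\|\psi_i\|^2\asymp v_i$. Every $f$ in their span satisfies $h^s\|f\|_s\lesssim\|f\|$ and $r\|X_af\|\lesssim\|f\|$ for all $a$.*

*Proof.* Let $\mathcal B(z,\rho)$ denote balls of the Riemannian metric $\Sigma_{r,h}^{-1}$. In each chart of Lemma B.1, this metric is uniformly equivalent to the Euclidean one. So there are constants $C_0\ge1$ and $\rho_0<\eta/C_0$ such that, for $\rho\le\rho_0$,

$$
\Phi_z(B(\rho/C_0))\subseteq\mathcal B(z,\rho)\subseteq\Phi_z(B(C_0\rho)),\qquad\int_{\mathcal B(z,\rho)}\frac{d\mu}{v}\asymp\rho^D.\tag{3}
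$$

Apply Lemma B.2 with $\beta=\rho_0/(2C_0)$, and put $\rho=\beta'/C_0$. Take a maximal $\rho$-separated set $z_1,\dots,z_K$. Let $U_i=\mathcal B(z_i,\rho)$ and $v_i=v(z_i)$.

(a) The $U_i$ cover $\mathcal M$ by maximality, and the balls $\mathcal B(z_i,\rho/2)$ are disjoint. If $x\in\mathcal B(z_i,\rho_0/2)$, then $\mathcal B(z_i,\rho/2)\subseteq\mathcal B(x,\rho_0)$. By (3), this happens for boundedly many $i$. Thus even the larger balls $\mathcal B(z_i,\rho_0/2)$ have bounded overlap. The other claims follow from (3) and Lemma B.1.

(b) We have

$$
\int_{U_i}|f-f_{U_i}|^2\,d\mu=\frac1{2\mu(U_i)}\iint_{U_i^2}|f(x)-f(x')|^2\,d\mu\,d\mu\lesssim\mathcal D_{\mathcal B(z_i,\rho_0/2)}(f).
$$

The sum over $i$ is therefore $\lesssim\mathcal D_{\mathcal M}(f)$. The generators $rX_a$ contribute at most $\mathcal E(f)$. By (1), the generators $hE_j$ contribute $\lesssim h^{2\sigma}\|f\|_\sigma^2$, where $\sigma=\min\{s,1\}$.

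For every $\zeta>0$ there is $C_\zeta$ with $y^\sigma\le\zeta+C_\zeta y^s$ for all $y\ge0$. Applying this in the Laplace basis gives

$$
h^{2\sigma}\|f\|_\sigma^2\le\zeta\|f\|^2+C_\zeta h^{2s}\|f\|_s^2 .
$$

A small constant $\zeta$ proves (b).

(c) Fix a nonzero smooth $\chi$ with values in $[0,1]$ and compact support in $B(\rho/(2C_0))$. Let $\psi_i=\chi\circ\Phi_{z_i}^{-1}$, extended by zero. The supports lie in the disjoint balls $\mathcal B(z_i,\rho/2)$, and $\|\psi_i\|^2\asymp v_i$.

The pulled-back generators are bounded, so any product of $l$ generators maps $\psi_i$ to a function bounded by a constant $C_l$. For $f$ in the span, this gives $r\|X_af\|\lesssim\|f\|$, and $h^k\|f\|_k\lesssim\|f\|$ with $k=\lceil s\rceil$. The interpolation inequality of Section A.1 finishes the proof. ∎

### B.4 Counting

*Proof of Theorem 4.6.* By (a), $K\asymp\sum_i\int_{U_i}d\mu/v\asymp V(r,h)$.

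If all $K$ means $f_{U_i}$ vanish, then (b) gives $\|f\|^2\le2C\,\mathcal E(f)$. By the min–max principle, $N(\theta_0;r,h)\le K$ for any $\theta_0<1/(2C)$.

By (c) and (1), there is a constant $\theta_1$ such that $\mathcal E(f)\le\theta_1\|f\|^2$ on the $K$-dimensional span of the $\psi_i$. Hence $N(\theta_1;r,h)\ge K$. ∎

## Appendix C. Proof of Theorem 4.1

Take $r=r(\delta)$ and $h=h(\delta)$, and write $\Lambda=\Lambda_n(\delta)$. By Proposition B.3(a),

$$
\Lambda\asymp\sum_i\frac{v_i}{1+nv_i}.\tag{4}
$$

Let $\Omega=\{x:nv(x)<1\}$, so that $\mu(\Omega)\le2\Lambda$. Define

$$
\mathcal E'(f)=\mathcal E(f)+\int_\Omega f^2\,d\mu .
$$

Let $\phi_1,\dots,\phi_N$ be orthonormal eigenfunctions of $\mathcal E'$ for all eigenvalues at most a small constant $\theta$. The estimator is

$$
\hat f=\sum_{j=1}^N\Big(\frac1n\sum_{i=1}^ny_i\phi_j(x_i)\Big)\phi_j .
$$

### C.1 Bounding the Dimension

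Let $J=\{i:U_i\not\subseteq\Omega\}$. Every $i\in J$ has $nv_i\gtrsim1$, so (4) gives $|J|\lesssim n\Lambda$. If $f_{U_i}=0$ for all $i\in J$, then Proposition B.3(b) yields

$$
\|f\|^2\le\int_\Omega f^2\,d\mu+\sum_{i\in J}\int_{U_i}f^2\,d\mu\le\tfrac12\|f\|^2+C'\mathcal E'(f).
$$

For $\theta<1/(2C')$, the min–max principle gives $N\le|J|\lesssim n\Lambda$.

### C.2 Bounding the Bias Term

We have $h^{2s}\|f^\star\|_s^2\le\delta^2$. If $r>0$, each difference in $\mathcal E(f^\star)$ has norm at most $\omega(r)\le\delta$. If $r=0$, the differences vanish. Since $|f^\star|\le1$,

$$
\mathcal E'(f^\star)\le(1+2m)\delta^2+2\Lambda .
$$

The mean of $\hat f$ is the projection of $f^\star$ on the span of the $\phi_j$. The squared bias is therefore at most $\mathcal E'(f^\star)/\theta\lesssim\delta^2+\Lambda$.

### C.3 Bounding the Variance Term

Since $\mathbb E[y^2\mid x]\le2$, each coefficient has variance at most $2/n$. The total variance is at most $2N/n\lesssim\Lambda$. This proves the first claim. Taking the infimum over all $\delta$ with $\Lambda_n(\delta)\le\delta^2$ proves the second. ∎

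## Appendix D. Proofs of Corollary 4.3, Corollary 4.4, and Theorem 4.7

*Proof of Corollary 4.3.* Let $P_j(x)$ be the orthogonal projection on the span of the brackets of length at most $j$. Constant rank and compactness give $\sum_{|w|\le j}X_wX_w^\top\asymp P_j$ as quadratic forms. Since $r\le1$,

$$
\Sigma_{r,h}\asymp h^2I+\sum_{j=1}^\kappa r^{2j}P_j .
$$

The projections are nested, so

$$
v_{r,h}\asymp h^{d}\prod_{j=1}^\kappa\max\{h,r^j\}^{D_j-D_{j-1}}=\max_{0\le j\le\kappa}r^{Q_j}h^{D-D_j}.
$$

Put $\bar v(\delta)=\max_j(\delta/\varepsilon)^{Q_j}\delta^{(D-D_j)/s}$, and let $\delta$ be the unique solution of $n\delta^2\bar v(\delta)=1$. Then $\delta^2$ is the minimum in the statement.

Since $\bar v(\varepsilon)=\varepsilon^{d/s}$, the assumption on $n$ gives $\delta\le\varepsilon=\omega(1)$. Thus $r(\delta)=\delta/\varepsilon$, and $\Lambda_n(\delta)\asymp(1+\delta^{-2})^{-1}\asymp\delta^2$. Theorems 4.1 and 4.2 at this $\delta$ give the result. ∎

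*Proof of Corollary 4.4.* Let $\xi_a$ be the Lie algebra elements that induce the $X_a$. By Section A.2 applied on $G$, products of boundedly many elements $\exp(t\xi_a)$ with $|t|\le1$ contain a neighborhood of the identity. Since $G$ is compact and connected, products of a larger bounded length cover $G$. The action preserves $\mu$, so every $f\in\mathcal F$ is within $O(\omega(1))$ of its $G$-average in $L^2$.

For $\lambda\ge1$, there are $O(\lambda^{d/2})$ invariant Laplace eigenfunctions with eigenvalue at most $\lambda$ [4, 26]. The projection estimator on them has risk

$$
\lesssim\omega(1)^2+\lambda^{-s}+\lambda^{d/2}/n .
$$

Take $\lambda=n^{2/(2s+d)}$. The better of this estimator and that of Theorem 4.1 gives the upper bound.

By Theorem 4.2, it remains to show that $\mathcal R_n\gtrsim n^{-2s/(2s+d)}$. Over the principal part of $\mathcal M/G$, the quotient map is a smooth submersion onto a $d$-dimensional manifold. In a fixed coordinate cube there, place $\asymp h^{-d}$ disjoint bumps of width $\asymp h$ and height $ch^s$, where $h=n^{-1/(2s+d)}$. If $d=0$, use one constant function.

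Their pullbacks $g_i$ are invariant, and $\|g_i\|^2\asymp c^2/n$. For a small constant $c$, all sums $\sum_ib_ig_i$ lie in $\mathcal F$, by Section A.1. Section A.3 gives $\mathcal R_n\gtrsim h^{-d}/n=n^{-2s/(2s+d)}$. ∎

*Proof of Theorem 4.7.* The fields are analytic, so they have finite type. Write $p_*=p^{k/(k+1)}$.

**Lower bound.** Take $\delta=\varepsilon$, so that $h=\varepsilon^{1/s}$. Let $j=\lceil p^{1/(k+1)}\rceil$. Consider the clouds whose points all lie within $h^{1/j}$ of the first point. This set has measure $\gtrsim h^{D/j}$.

Every bracket has the form $X_w(x)=(\tau_w(x_1),\dots,\tau_w(x_p))$ for a smooth field $\tau_w$. For a cloud $x$ in our set, let $L_x$ consist of the vectors $(P(x_i-x_1))_{i\le p}$, where $P:\mathbb R^k\to\mathbb R^k$ is a polynomial map of degree less than $j$. Then $\dim L_x\le kj^k$.

By Taylor's theorem, each $X_w(x)$ with $|w|\le\kappa$ is within $O(h)$ of $L_x$. So the form $\Sigma_{r,h}(x)$ is $O(h^2)$ on $L_x^\perp$, and it is $O(1)$ everywhere. It follows that $v(x)\lesssim h^{D-kj^k}$.

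We have $h^{D/j}\ge h^{2s}=\varepsilon^2$ and $kj^k+D/j\le C_kp_*$. Hence

$$
\Lambda_n(\varepsilon)\gtrsim\frac{h^{D/j}}{1+nh^{D-kj^k}}\gtrsim\min\Big\{\varepsilon^2,\ \frac{h^{-(D-C_kp_*)}}{n}\Big\}.
$$

By Theorem 4.2, $\mathcal R_n$ is at least a constant $c$ times this minimum. If $a<c$, then $\mathcal R_n\le a\varepsilon^2$ forces $n\gtrsim\varepsilon^{-2}h^{-(D-C_kp_*)}$.

**Upper bound.** Now let $j\ge0$ be the largest integer with $2j+1\le p^{1/(k+1)}$. Put $q=(2j+1)^k$, so that $3^{-k}p_*\le q\le p_*$. Let $u_1,\dots,u_q$ be the real Fourier basis of frequencies $|\nu|_\infty\le j$, and define

$$
P(y_1,\dots,y_q)=\det\big(u_l(y_i)\big)_{i,l\le q}.
$$

This is a nonzero trigonometric polynomial of degree at most $j$ in each scalar variable.

We claim that $\int|P|^{-\alpha}<\infty$ for $\alpha=1/(2j+1)$. After multiplication by a monomial, $P$ is a polynomial of degree $e\le2j$ in its last variable $z$, which runs over the unit circle. Factor it as $A\prod_{i\le e}(z-\zeta_i)$, where the leading coefficient $A$ is a nonzero polynomial in the other variables. Since $\alpha e<1$, Hölder's inequality bounds $\int\prod_i|z-\zeta_i|^{-\alpha}\,|dz|$ uniformly in the roots. Induction on the number of variables, applied to $A$, proves the claim.

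Choose $\lfloor p/q\rfloor$ disjoint blocks of $q$ points. Call a cloud *bad* if $|P|<h^{q/2}$ on every block. By Markov's inequality and independence, and since $q\lfloor p/q\rfloor\ge p/2$,

$$
\mu(\text{bad})\lesssim h^{\alpha q\lfloor p/q\rfloor/2}\le h^{p_*/4}.
$$

On bad clouds we use $v\ge h^D$. On any other cloud, choose a block with $|P|\ge h^{q/2}$. Take the $kq$ fields induced by the $u_le_b$, scaled by $r$, and the coordinate vectors of all points outside the block, scaled by $h$. By the Cauchy–Binet formula, $v$ is at least the absolute value of their determinant:

$$
v\ge r^{kq}h^{D-kq}|P|^k\ge r^{kq}h^{D-kq/2}.
$$

Both $kq/2$ and $p_*/4$ are at least $c_kp_*$. Therefore $V(r,h)\lesssim r^{-kq}h^{-(D-c_kp_*)}$.

Take $\delta=b\varepsilon$ for a constant $b\in(0,1)$, so that $r=b$. Since $\Lambda_n\le V/n$, Theorem 4.1 gives $\mathcal R_n\le C(b^2\varepsilon^2+V/n)$. Choose $b$ with $Cb^2\le a/2$. Then $\mathcal R_n\le a\varepsilon^2$ as soon as $n\ge2CV/(a\varepsilon^2)$. ∎

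## Appendix E. Proof of Theorem 4.2

Take $r=r(\delta)$ and $h=h(\delta)$. Write $\Lambda=\Lambda_n(\delta)$ and $A^2=\min\{\delta^2,\Lambda\}$. We first note that

$$
\omega(t)\ge\delta\min\{1,t/r\}\qquad(0<t\le1),\tag{5}
$$

with $t/0=\infty$. If $r=0$, then $\omega(t)>\delta$ for all $t>0$. If $r>0$, then continuity and $\delta\le\omega(1)$ give $\omega(r)=\delta$, and (5) follows from concavity and monotonicity.

With the bumps of Proposition B.3 and a small constant $c\le1$, define

$$
g_i=\frac{cA}{\sqrt{\Lambda\,(1+nv_i)}}\,\psi_i,\qquad f_b=\sum_ib_ig_i\quad(b\in\{0,1\}^K).
$$

By (4), $\sum_i\|g_i\|^2\asymp c^2A^2$, so $\|f_b\|\lesssim c\delta$. We check the three conditions that define $\mathcal F$.

- The supports are disjoint and $A^2\le\Lambda$, so $\|f_b\|_\infty\le c$.
- By Proposition B.3(c), $\|f_b\|_s\lesssim h^{-s}c\delta=c$.
- By (1), Proposition B.3(c), and (5),
$$\|f_b\circ e^{tX_a}-f_b\|\lesssim c\delta\min\{1,|t|/r\}\le c\,\omega(|t|)\qquad(0<|t|\le1).$$

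In addition, $n\|g_i\|^2\lesssim c^2nv_i/(1+nv_i)\le c^2$. For small $c$, all the $f_b$ therefore lie in $\mathcal F$, and Section A.3 applies. It gives

$$
\mathcal R_n\gtrsim\sum_i\|g_i\|^2\gtrsim\min\{\delta^2,\Lambda_n(\delta)\}.
$$

For the second claim we may assume $\omega(1)>0$. Take $\delta=\min\{\delta_n/2,\omega(1)\}$, which is positive because $\Lambda_n\gtrsim1/n$. Since $\delta<\delta_n$, we have $\Lambda_n(\delta)>\delta^2$. Hence $\mathcal R_n\gtrsim\min\{\delta_n,\omega(1)\}^2$. Together with Theorem 4.1, this gives $\mathcal R_n\asymp\delta_n^2$ whenever $\delta_n\le\omega(1)$. ∎
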